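\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{Minimax Rates for Nonparametric Regression from\\ Repeated Measurements with Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

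\begin{abstract}
We study nonparametric regression when the covariate is seen only through a fixed number of replicates, each corrupted by independent noise with an unknown and possibly asymmetric law. Consistent estimators based on Kotlarski's identity have existed for over twenty years, but the optimal rates under ordinary smooth noise have remained open. We determine them. For smoothness $s$ and two replicates whose noise characteristic functions decay with exponents $1<\beta_1\le\beta_2$, the minimax squared risk is of order $n^{-2s/(2s+2\beta_1+1)}+n^{-2s/(2\beta_1+2\beta_2+1)}$. Consequently, the known-noise rate is attainable if and only if $s\ge\beta_2$. When $\beta_1>3/2$, further replicates of the same or higher order do not improve the rate. We also obtain matching bounds for the latent density and the noise density, including in the model of Li and Vuong. The estimator is explicit and adapts to $s$ without logarithmic loss.
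\end{abstract}

\section{Introduction}

Many learning problems supply only corrupted versions of the inputs of interest. If the corruption law is known, it can be inverted. If it is unknown, one corrupted copy per input cannot separate signal from noise, and the usual remedy is to record each input more than once. Examples include learning predictors from several noisy copies of each instance \citep{cesa2011}, training denoisers on noisy pairs \citep{lehtinen2018}, and latent factor models for panel data \citep{bonhomme2010}.

We consider the additive form of this problem. A response $Y$ depends on a latent scalar covariate $X$, and the learner observes $Y$ together with $W_j=X+\varepsilon_j$ for $j=1,\dots,m$. The errors are independent and centered. They are \emph{ordinary smooth}: the characteristic function of $\varepsilon_j$ decays like $|t|^{-\beta_j}$, where $\beta_1\le\dots\le\beta_m$. Their laws are otherwise unknown. The goal is to learn the regression function $\E[Y\mid X]$ and the law of $X$ from $n$ independent observations.

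Two replicates identify the model \citep{kotlarski1967}. The standard estimators substitute empirical characteristic functions into Kotlarski's identity and then deconvolve \citep{li1998,schennach2004}. Their guarantees are polynomially slower than the optimal rate for known noise \citep{fan1991,fan1993}. To our knowledge, no lower bound beyond the known-noise one is available for this model. It has therefore been unclear when the loss is necessary and how large it must be.

We show that the loss is governed by the \emph{phase} of the noise characteristic function. The data reveal how this phase changes between neighboring frequencies. Reaching frequency $t$ takes about $|t|$ such comparisons, and their errors add up like a random walk. We construct a telescoping estimator with exactly this error. We then show that no estimator can avoid it, by moving a slowly varying phase from the signal to the noise. The move reverses the sign of an oscillation in the regression function and barely changes the law of the data.

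\medskip\noindent\textbf{Minimax guarantees.}
Let $s$ be the smoothness of the signal. Let $\alpha$ be the decay exponent of the characteristic function of $X$ if two-sided decay bounds are assumed, and put $\alpha=\infty$ otherwise. Set $\kappa=\beta_1+\min\{\beta_2,\alpha\}$. Under the conditions of Theorem~\ref{thm:main}, the minimax squared risks for the regression function are
\begin{equation*}
\boxed{\begin{aligned}
\text{Known noise:}\quad&\asymp\ n^{-2s/(2s+2\beta_1+1)},\\
\text{Unknown noise:}\quad&\asymp\ n^{-2s/(2s+2\beta_1+1)}+n^{-2s/(2\kappa+1)}.
\end{aligned}}
\end{equation*}
The two lines have the same order exactly when $s\ge\beta_2$. For example, take $s=1$, $\alpha=\infty$, and errors of the same order as the Laplace law, so that $\beta_j=2$. Ignorance of the noise then changes the rate from $n^{-2/7}$ to $n^{-2/9}$ for every fixed $m\ge2$.

Earlier work on this model gives upper bounds. \citet{li1998} treat the latent and noise densities under two-sided decay of the characteristic function of $X$, and \citet{kurisu2022} sharpen their uniform rates. \citet{schennach2004} treats regression under weaker independence conditions than ours. The sharpest $L^2$ analysis we know is that of \citet{comte2015}, whose leading variance term has one more power of the spectral cutoff than the known-noise variance. For errors of a common order $\beta$, our results show that this extra power is necessary when $\alpha\le\beta$ and can be reduced or removed when $\alpha>\beta$.

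Other assumptions lead to different problems. For symmetric errors there is no phase to learn, and \citet{delaigle2008} recover the known-noise rate for sufficiently smooth signals. With a separate sample of pure noise, optimal rates are due to \citet{neumann1997} and \citet{johannes2009}. Without decay conditions on the noise, the rates are logarithmic \citep{capitao2024}. Covariates seen through several noisy observations also arise in distribution regression \citep{szabo2016} and functional linear regression \citep{yan2026}, where the noise law is not deconvolved.

\medskip\noindent\textbf{Contributions.}
First, we prove a lower bound that captures the cost of learning the noise from any fixed number of replicates. Second, we give an adaptive estimator that matches it and needs neither symmetric errors nor a lower bound on the characteristic function of $X$. Third, we determine the minimax $L^2$ rates for the latent and noise densities, which settles their rates in the Li--Vuong model for exponents above $3/2$.

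\medskip\noindent\textbf{Organization of the paper.}
Section~\ref{sec:problem} states the model and reduces it to relative estimation of the noise characteristic function. Section~\ref{sec:upper} constructs the estimator, and Section~\ref{sec:lower} gives the matching lower bound. Appendices~\ref{app:upper} and~\ref{app:lower} contain the proofs.

\section{Repeated Measurements as Deconvolution}
\label{sec:problem}

\subsection{Problem statement}

Fix $m\ge2$. We observe $n$ i.i.d.\ copies of $(W_1,\dots,W_m,Y)$, where
\begin{equation}\label{eq:model}
W_j=X+\varepsilon_j,\qquad (X,Y),\ \varepsilon_1,\dots,\varepsilon_m\ \text{ are independent}.
\end{equation}
Let $f$ be the density of $X$, let $g(x)=\E[Y\mid X=x]$, and put $q=gf$. Write $\F h(t)=\int e^{itx}h(x)\dd x$ and $\jp t=(1+t^2)^{1/2}$. The characteristic functions of $X$ and $\varepsilon_j$ are $\varphi_X$ and $\varphi_j$, and the density of $\varepsilon_j$ is $f_j$. Empirical and population averages are denoted by $P_n$ and $P$. Fix a constant $L\ge1$.

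\begin{assum}[Ordinary smooth noise]\label{ass:noise}
For exponents $1<\beta_1\le\dots\le\beta_m$ and every $j$, we have $\E\varepsilon_j=0$, $\E\varepsilon_j^2\le L$, and
\[
L^{-1}\jp t^{-\beta_j}\le|\varphi_j(t)|\le L\jp t^{-\beta_j},\qquad t\in\R.
\]
\end{assum}

\begin{assum}[Signal]\label{ass:signal}
We have $|Y|\le1$, $\E X^2\le L$, and $f\ge1/L$ on $[0,1]$. For some $s>1/2$ and both $h\in\{f,q\}$,
\[
\int_{|t|\ge T}|\F h(t)|^2\dd t\le L(1+T)^{-2s},\qquad T\ge0.
\]
\end{assum}

\begin{assum}[Order of the design]\label{ass:design}
Let $\alpha\in[s+1/2,\infty]$. If $\alpha<\infty$, then $L^{-1}\jp t^{-\alpha}\le|\varphi_X(t)|\le L\jp t^{-\alpha}$ for all $t$. If $\alpha=\infty$, no condition is imposed.
\end{assum}

Assumption~\ref{ass:noise} covers centered Gamma laws with shape above one and centered asymmetric Laplace laws. The tail condition in Assumption~\ref{ass:signal} holds on Sobolev balls of order $s$. Define
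\[
\cR_n(g)=\inf_{\widehat g}\sup\,\E\int_0^1(\widehat g-g)^2,\quad
\cR_n(f)=\inf_{\widehat f}\sup\,\E\int_\R(\widehat f-f)^2,\quad
\cR_n(f_1)=\inf_{\widehat f_1}\sup\,\E\int_\R(\widehat f_1-f_1)^2,
\]
where the suprema range over all laws satisfying Assumptions~\ref{ass:noise}--\ref{ass:design}. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $m,s,\alpha,(\beta_j)$ and $L$. Two special cases are worth naming.

\medskip\noindent\textbf{Learning under smoothness alone.}
The case $\alpha=\infty$ is the analogue of the errors-in-variables model of \citet{fan1993}. Here $\varphi_X$ may vanish outside a bounded interval.

\medskip\noindent\textbf{The Li--Vuong model.}
If $s=\alpha-1/2$ and the errors are identically distributed, then $X$ and the noise are both ordinary smooth. These are the decay conditions of \citet{li1998}.

\subsection{Plug-in deconvolution and its nuisance error}
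\label{sec:plugin}

For $(Z,h)=(1,f)$ and $(Z,h)=(Y,q)$, independence gives $\E[Ze^{itW_1}]=\F h(t)\varphi_1(t)$. Any estimator $\widehat\varphi_1$ of the nuisance $\varphi_1$ therefore yields an estimator of $h$. Let $\widehat r(t)$ be the projection of $1/\widehat\varphi_1(t)$ onto the disc $\{|z|\le L\jp t^{\beta_1}\}$, with $\widehat r(t)=0$ if $\widehat\varphi_1(t)=0$. Set
\[
\widehat Q(t)=\widehat r(t)\,P_n[Ze^{itW_1}].
\]
We regularize by block thresholding \citep{hall1998}. Let $B_0=(-2,2)$ and $B_j=\{2^j\le|t|<2^{j+1}\}$ for $j\ge1$. Write $\norm\cdot_j$ for the norm of $L^2(B_j)$ and put $V_j=n^{-1}L^2\int_{B_j}\jp t^{2\beta_1}\dd t$. Define
\begin{equation}\label{eq:plugin}
\widehat h=\operatorname{Re}\F^{-1}\Bigl[\sum_{0\le j\le\log_2n}\widehat Q\,\mathbf 1_{B_j}\,\mathbf 1\bigl\{\norm{\widehat Q}_j>6\sqrt{V_j}\bigr\}\Bigr].
\end{equation}
Finally, let $\widehat g$ be $\widehat q/\max\{\widehat f,1/L\}$ clipped to $[-1,1]$. The nuisance enters the risk only through its truncated relative error, which we measure by
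\[
\rho(z)\coloneqq\min\{1,|z-1|\},\qquad z\in\mathbb C.
\]

\begin{proposition}[Plug-in risk]\label{prop:plugin}
Suppose Assumptions~\ref{ass:noise} and~\ref{ass:signal} hold. Suppose also that $\E\,\rho(\widehat\varphi_1(t)/\varphi_1(t))^2\le A\jp t^\gamma/n$ for all $t$ and some $A,\gamma>0$. Then, with a constant that also depends on $A$ and $\gamma$,
\[
\E\int_\R(\widehat f-f)^2+\E\int_0^1(\widehat g-g)^2\lesssim n^{-2s/(2s+2\beta_1+1)}+n^{-2s/\gamma}.
\]
The estimator $\widehat\varphi_1$ may be computed from the same sample.
\end{proposition}

Proposition~\ref{prop:plugin} is proved in Appendix~\ref{app:plugin}. With known noise, only the first term remains. For identically distributed symmetric errors of order $\beta$, one can take $\widehat\varphi_1(t)=|P_ne^{it(W_1-W_2)}|^{1/2}$, essentially as in \citet{delaigle2008}, which gives $\gamma=4\beta$. For general errors this formula recovers only $|\varphi_1|$. The next section recovers the phase as well.

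\section{Telescoping Estimation of the Noise}
\label{sec:upper}

\subsection{The estimator}

We use only the first two replicates. Their joint characteristic function is
\begin{equation}\label{eq:psi}
\psi(u,v)=\E e^{i(uW_1+vW_2)}=\varphi_X(u+v)\,\varphi_1(u)\,\varphi_2(v),
\end{equation}
and $\widehat\psi$ denotes its empirical version. Put $w_0=1/(4\sqrt L)$. Since $\E W_2^2\le2L$, we have $|\psi(0,v)-1|\le1/2$ for $|v|\le w_0$. Since $\E\varepsilon_1=0$, we also have $\E[iW_1e^{ivW_2}]=\varphi_X'(v)\varphi_2(v)$. This gives Kotlarski's identity near the origin:
\begin{equation}\label{eq:anchor}
\varphi_X(w)=e^{\Lambda(w)},\qquad\Lambda(w)=\int_0^w\frac{\E[iW_1e^{ivW_2}]}{\psi(0,v)}\dd v,\qquad|w|\le w_0.
\end{equation}
We reach higher frequencies in steps of bounded length. Given $t\in\R$, let $K=\max\{1,\lceil|t|/w_0\rceil\}$ and $w=t/K$. Substituting \eqref{eq:psi} and telescoping gives
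\begin{align}
\varphi_1(t)&=e^{-K\Lambda(w)}\prod_{k=0}^{K-1}\frac{\psi((k+1)w,-kw)}{\psi(kw,-kw)},\label{eq:route1}\\
\varphi_1(t)&=e^{-K\Lambda(w)}\,\psi(0,w)^K\prod_{k=0}^{K-1}\frac{\psi((k+1)w,0)}{\psi(kw,w)}\qquad(\alpha<\infty).\label{eq:route2}
\end{align}
Equation~\eqref{eq:route1} involves $\varphi_X$ only near zero. It is a finite-difference form of the identity of \citet{evdokimov2012}, while \eqref{eq:route2} is a finite-difference form of the identity used by \citet{li1998}. Recovering a phase from products at neighboring frequencies is also classical in speckle imaging \citep{knox1974}. Finite differences let us avoid decay conditions on the derivatives of the characteristic functions.

Let $\widehat\Lambda$ be the empirical version of \eqref{eq:anchor}, with its denominator projected onto $\{|z-1|\le1/2\}$. The \emph{telescoping estimator} $\widehat\varphi_1(t)$ substitutes $\widehat\Lambda$ and $\widehat\psi$ into \eqref{eq:route1} if $\beta_2\le\alpha$, and into \eqref{eq:route2} otherwise. If any empirical factor vanishes, we set $\widehat\varphi_1(t)=1$.

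\subsection{Rates for the telescoping estimator}

Recall that
\[
\kappa=\beta_1+\min\{\beta_2,\alpha\}.
\]
Each empirical factor has relative variance at most of order $\jp t^{2\kappa}/n$, and there are of order $\jp t$ factors. The linear errors are weakly correlated, so their variances add. The quadratic errors contribute no more than this.

\begin{theorem}[Relative error]\label{thm:relative}
Suppose Assumptions~\ref{ass:noise} and~\ref{ass:design} hold and $\E X^2\le L$. Then, for all $n\ge1$ and $t\in\R$,
\[
\E\,\rho\bigl(\widehat\varphi_1(t)/\varphi_1(t)\bigr)^2\lesssim\frac{\jp t^{2\kappa+1}}{n}.
\]
\end{theorem}

To estimate $f_1$, project $\widehat\varphi_1(t)$ onto the disc $\{|z|\le L\jp t^{-\beta_1}\}$ and take the real part of the inverse Fourier transform.

\begin{corollary}[Upper bounds]\label{cor:upper}
Under Assumptions~\ref{ass:noise}--\ref{ass:design}, the estimators built from the telescoping estimator satisfy
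\begin{gather*}
\E\int_\R(\widehat f-f)^2+\E\int_0^1(\widehat g-g)^2\lesssim n^{-2s/(2s+2\beta_1+1)}+n^{-2s/(2\kappa+1)},\\
\E\int_\R(\widehat f_1-f_1)^2\lesssim n^{-(2\beta_1-1)/(2\kappa+1)}.
\end{gather*}
\end{corollary}

Both results are proved in Appendix~\ref{app:relative}. The estimators depend on $L$, on $\beta_1$, and on the choice between \eqref{eq:route1} and \eqref{eq:route2}. They do not otherwise use $s$, $\beta_2$ or $\alpha$.

\section{Minimax Optimality}
\label{sec:lower}

\subsection{Moving a phase from the signal to the noise}

Lower bounds for deconvolution with an auxiliary noise sample perturb the signal and the noise in opposite ways, so that their convolution is unchanged \citep{neumann1997,johannes2009}. With replicates, the whole joint law must be nearly unchanged, and the product of the noise factors generally exposes such a perturbation. We use a perturbation that almost cancels in this product.

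Fix a smooth, even, $1$-periodic function that has mean one and vanishes on $[-1/4,1/4]$. Let $\Theta$ be its integral from zero. For $T\ge1$, define the staircase $\theta(t)=\pi\Theta(t/T)$. It satisfies
\begin{equation}\label{eq:stair}
\theta(-t)=-\theta(t),\quad\theta(t+T)=\theta(t)+\pi,\quad\theta=0\text{ on }[-T/4,T/4],\quad|\theta^{(k)}|\le C_k/T\ \ (k\ge1).
\end{equation}
The \emph{twist} multiplies every $\varphi_j$ by $e^{i\theta}$ and multiplies $\F f$ and $\F q$ by $e^{-i\theta}$. It preserves all moduli and leaves a neighborhood of zero untouched. It reverses the sign of any component of the signal near frequency $\pm T$. The Fourier transform of the observed law is multiplied by $e^{i\Delta}$, where
\[
\Delta(u_1,\dots,u_m)=\sum_{j=0}^m\theta(u_j),\qquad u_0\coloneqq-\sum_{j=1}^mu_j.
\]

\begin{lemma}[Cancellation]\label{lem:cancel}
Let $\delta(t)=\operatorname{dist}(t,T\mathbb Z)$. For every multi-index $k$, including $k=0$,
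\[
\bigl|\partial^k(e^{i\Delta}-1)\bigr|\le\frac{C_k}{T}\sum_{0\le a<b\le m}\mathbf 1\Bigl\{\min\{\delta(u_a),\delta(u_b)\}\ge\frac T{4m}\Bigr\}\prod_{j\notin\{a,b\}}\bigl(1+\delta(u_j)\bigr).
\]
\end{lemma}

The twist is thus visible only where two of the $m+1$ frequencies are far from $T\mathbb Z$, and even there it carries a factor $1/T$. The periodic structure of $\theta$ matters: it makes an oscillation of the signal at frequency $T$ no more informative than the part of the signal near frequency zero.

\subsection{Matching rates}

\begin{theorem}[Minimax rates]\label{thm:main}
Suppose that $\min\{\alpha,\beta_1\}>3/2$, or that $m=2$ and $\alpha=\infty$. There is $L_0$, depending only on $m,s,\alpha,(\beta_j)$, such that for all $L\ge L_0$ and $n\ge1$,
\begin{equation}\label{eq:main}
\cR_n(g)\asymp n^{-2s/(2s+2\beta_1+1)}+n^{-2s/(2\kappa+1)},\qquad\cR_n(f_1)\asymp n^{-(2\beta_1-1)/(2\kappa+1)}.
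\end{equation}
If $\alpha=\infty$ or $\alpha=s+1/2$, then also $\cR_n(f)\asymp\cR_n(g)$. When the $\beta_j$ are equal, these statements remain true if the errors are known to be identically distributed.
\end{theorem}

The lower bounds are proved in Appendix~\ref{app:lower}. The first term of $\cR_n(g)$ is obtained with a fixed noise law, so it is also the known-noise rate. Since $s<\alpha$, the second term is of larger order exactly when $s<\beta_2$. The replicates $W_3,\dots,W_m$ do not affect either term.

In the Li--Vuong model with $\alpha,\beta>3/2$, Theorem~\ref{thm:main} gives three regimes:
\[
\cR_n(f)\asymp
\begin{cases}
n^{-(2\alpha-1)/(2\alpha+2\beta+1)},&\alpha\le\beta,\\
n^{-(2\alpha-1)/(4\beta+1)},&\beta<\alpha<\beta+1/2,\\
n^{-(2\alpha-1)/(2\alpha+2\beta)},&\alpha\ge\beta+1/2.
\end{cases}
\]
Only the last is the known-noise rate.

\begin{remark}[Symmetry changes the rate]
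Let $\alpha=\infty$ and let the errors be identically distributed with order $\beta>s$. If they are known to be symmetric, Proposition~\ref{prop:plugin} applies with $\gamma=4\beta$. The resulting bound is polynomially smaller than the rate $n^{-2s/(4\beta+1)}$ in \eqref{eq:main}.
\end{remark}

\section{Conclusion}

We determined the minimax rates for regression, latent density estimation and noise density estimation from repeated measurements with unknown ordinary smooth noise. The cost of not knowing the noise comes from accumulating its phase across frequencies, and this cost is negligible exactly when $s\ge\beta_2$. Several cases remain open. Our results concern a scalar covariate and fully independent additive errors, and the estimator needs $L$ and $\beta_1$. When $m\ge3$ or $\alpha<\infty$, the lower bound requires exponents above $3/2$. We also do not determine the minimax rate for symmetric errors and rough signals.

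\appendix
\section{Upper Bounds}
\label{app:upper}

We use the elementary inequalities
\begin{equation}\label{eq:rho}
\rho(zz')\le2\{\rho(z)+\rho(z')\},\quad\rho(1/z)\le2\rho(z),\quad\rho(e^z)\le2|z|,\quad\rho(z^K)\le2K|z-1|.
\end{equation}
Each is trivial when its right-hand side is at least one. Otherwise they follow from $|zz'-1|\le|z-1|+|z||z'-1|$, from $|z|\ge1/2$, and from $e^x-1\le2x$ on $[0,1/2]$.

\subsection{Plug-in deconvolution}
\label{app:plugin}

We use Talagrand's inequality in the following form \citep{bousquet2002}. Consider a countable class of real functions $F$ with $|F|\le U$ and $\operatorname{Var}F\le\sigma^2$, and let $\xi=\sup_F|(P_n-P)F|$. Then, for a universal $C$ and all $x>0$,
\begin{equation}\label{eq:talagrand}
\mathbb P\bigl\{\xi>2\E\xi+C\sigma\sqrt{x/n}+CUx/n\bigr\}\le e^{-x}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:plugin}]
Fix $(Z,h)\in\{(1,f),(Y,q)\}$. Write $Q=\F h$ and $\widetilde Q=\widehat r\varphi_1Q$. Assumption~\ref{ass:signal} gives $\norm Q_j^2\lesssim2^{-2js}$. We also have $|\widetilde Q|\le L^2|Q|$ and $V_j\asymp2^{j(2\beta_1+1)}/n$.

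\step{Step 1: nuisance error.}
The disc defining $\widehat r(t)$ contains $1/\varphi_1(t)$, and projection onto it is nonexpansive. Hence
\[
|\widehat r\varphi_1-1|\le\min\{1+L^2,\,|\varphi_1/\widehat\varphi_1-1|\}\le2(1+L^2)\,\rho(\widehat\varphi_1/\varphi_1).
\]
The final bound also holds when $\widehat\varphi_1=0$. Let $\gamma'=\max\{\gamma,2s+2\beta_1+1\}$, so that $\gamma'>2s$. Then
\begin{equation}\label{eq:nuisance}
\E\int|\widetilde Q-Q|^2\lesssim\sum_{j\ge0}2^{-2js}\min\{1,2^{j\gamma'}/n\}\lesssim n^{-2s/\gamma'}.
\end{equation}

\step{Step 2: sampling error on a block.}
Let $\xi_j$ be the $L^2(B_j)$ norm of $t\mapsto L\jp t^{\beta_1}(P_n-P)[Ze^{itW_1}]$. Then $\norm{\widehat Q-\widetilde Q}_j\le\xi_j$ for every realization of $\widehat\varphi_1$. Since $|Z|\le1$, we have $\E\xi_j^2\le V_j$. Minkowski's inequality and the fourth-moment bound for averages of bounded variables give $\E\xi_j^4\lesssim V_j^2$.

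Write $\xi_j=\sup_a|(P_n-P)F_a|$, where $a$ ranges over a countable dense subset of the unit ball of $L^2(B_j)$ and
\[
F_a=\operatorname{Re}\int_{B_j}\overline{a(t)}\,L\jp t^{\beta_1}Ze^{itW_1}\dd t.
\]
Cauchy--Schwarz gives $|F_a|\le\sqrt{nV_j}$. The density of $W_1$ is bounded by $(2\pi)^{-1}\int|\varphi_1|\le C$, because $\beta_1>1$. Plancherel's identity therefore gives $\E F_a^2\lesssim2^{2j\beta_1}\asymp2^{-j}nV_j$. For $2^j\le n$, apply \eqref{eq:talagrand} with $x=c2^{j/2}$ and $c$ small. This yields
\begin{equation}\label{eq:tail}
\mathbb P\{\xi_j>3\sqrt{V_j}\}\le\exp(-c2^{j/2}).
\end{equation}

\step{Step 3: thresholding.}
Let $e_j$ be the $L^2(B_j)$ distance between the thresholded block and $\widetilde Q$. Whether or not the block is kept, $e_j\le\xi_j+6\sqrt{V_j}$. If $\xi_j$ and $\norm{\widetilde Q}_j$ are both at most $3\sqrt{V_j}$, the block is discarded and $e_j=\norm{\widetilde Q}_j$. Consequently,
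\[
e_j\le3\min\{\norm{\widetilde Q}_j,3\sqrt{V_j}\}+3\xi_j\mathbf 1\{\xi_j>3\sqrt{V_j}\}.
\]
By \eqref{eq:tail} and Cauchy--Schwarz,
\[
\sum_{j\le\log_2n}\E e_j^2\lesssim\sum_{j\ge0}\min\{2^{-2js},V_j\}+\sum_{j\ge0}V_j\exp(-c2^{j/2}/2)\lesssim n^{-2s/(2s+2\beta_1+1)}.
\]
The omitted blocks contribute $\sum_{j>\log_2n}\norm{\widetilde Q}_j^2\lesssim n^{-2s}$. Together with \eqref{eq:nuisance} and Plancherel's identity, this proves the bound for $\widehat f$ and $\widehat q$.

\step{Step 4: the regression function.}
Put $f_+=\max\{\widehat f,1/L\}$. On $[0,1]$ we have $|f_+-f|\le|\widehat f-f|$ and $|g|\le1$. Thus
\[
|\widehat g-g|\le\frac{|\widehat q-q+g(f-f_+)|}{f_+}\le L\bigl(|\widehat q-q|+|\widehat f-f|\bigr).\qedhere
\]
\end{proof}

\subsection{Products of empirical characteristic functions}
\label{app:relative}

The next lemma controls the linear term through the decay of covariances across frequencies. \citet{comte2015} use this device for the integral form of Kotlarski's identity.

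\begin{lemma}[Products along a progression]\label{lem:product}
Let $\zeta_k=\zeta_0+k\eta\in\R^2$ for $0\le k<K$, with $\psi(\zeta_k)\ne0$. Put $\Gamma=\sum_{|j|<K}|\psi(j\eta)|$ and $V=n^{-1}\sum_k|\psi(\zeta_k)|^{-2}$. Then
\[
\E\,\rho\Bigl(\prod_k\frac{\widehat\psi(\zeta_k)}{\psi(\zeta_k)}\Bigr)^2\le(8\Gamma+4)V.
\]
\end{lemma}

\begin{proof}
Let $z_k=\widehat\psi(\zeta_k)/\psi(\zeta_k)-1$, $S=\sum_kz_k$ and $D=\sum_k|z_k|^2$. Then $\E D\le V$. With $W=(W_1,W_2)$,
\[
\E|S|^2\le\frac1n\E\Bigl|\sum_k\frac{e^{i\zeta_k\cdot W}}{\psi(\zeta_k)}\Bigr|^2\le\frac1n\sum_{k,l}\frac{|\psi((k-l)\eta)|}{|\psi(\zeta_k)||\psi(\zeta_l)|}\le\Gamma V,
\]
where the last step uses $2xy\le x^2+y^2$.

Write $\Pi=\prod_k(1+z_k)$. If $D\le1/4$, every $|z_k|\le1/2$, so $|\log(1+z_k)-z_k|\le|z_k|^2$. Then $\Pi=e^{S+R}$ with $|R|\le D$, and \eqref{eq:rho} gives $\rho(\Pi)^2\le8|S|^2+8D^2\le8|S|^2+2D$. If $D>1/4$, then $\rho(\Pi)^2\le1\le4D$. In both cases $\rho(\Pi)^2\le8|S|^2+4D$, and taking expectations proves the claim.
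\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relative}]
We treat the low-frequency factors and the two products separately.

\step{Step 1: low frequencies.}
Let $N(v)=\E[iW_1e^{ivW_2}]$, with empirical version $\widehat N(v)$. For $|v|\le w_0$, the true denominator in \eqref{eq:anchor} and its projected estimate both have modulus at least $1/2$. The error in the integrand is therefore at most
\[
2|\widehat N(v)-N(v)|+4|N(v)|\,|\widehat\psi(0,v)-\psi(0,v)|.
\]
Since $\E W_1^2\le2L$, it follows that $\E|\widehat\Lambda(w)-\Lambda(w)|^2\lesssim1/n$. By \eqref{eq:rho} and $K\lesssim\jp t$,
\[
\E\,\rho\bigl(e^{-K(\widehat\Lambda(w)-\Lambda(w))}\bigr)^2+\E\,\rho\bigl(\{\widehat\psi(0,w)/\psi(0,w)\}^K\bigr)^2\lesssim\jp t^2/n.
\]

\step{Step 2: the two products.}
The arguments of the numerator factors form a progression, and so do those of the denominator factors. The step is $\eta=(w,-w)$ in \eqref{eq:route1} and $\eta=(w,0)$ in \eqref{eq:route2}. Both $|\varphi_X(w)|$ and $|\varphi_2(w)|$ are at least $|\psi(0,w)|\ge1/2$. By \eqref{eq:psi} and the lower bounds in Assumptions~\ref{ass:noise} and~\ref{ass:design}, every factor of the selected product has modulus at least $c\jp t^{-\kappa}$. Thus $V\lesssim\jp t^{2\kappa+1}/n$ for both progressions.

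If $K=1$, then $\Gamma=1$. If $K\ge2$, then $|w|\ge w_0/2$, and the upper bounds in the same assumptions give $|\psi(j\eta)|\le L^2\jp{jw}^{-\kappa}$. Since $\kappa>1$, we obtain $\Gamma\le C$. Lemma~\ref{lem:product} now bounds $\E\rho^2$ by $C\jp t^{2\kappa+1}/n$ for each product.

\step{Step 3: combination.}
When no empirical factor vanishes, $\widehat\varphi_1(t)/\varphi_1(t)$ is a product of at most four of the ratios above or their inverses. By \eqref{eq:rho}, its value of $\rho$ is at most a constant times the sum of theirs. When a factor vanishes, one of these ratios has $\rho=1$, so the same inequality holds. Squaring and taking expectations proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
The first bound is Proposition~\ref{prop:plugin} with $\gamma=2\kappa+1$. For the second, the projected estimate differs from $\varphi_1(t)$ by at most $2L\jp t^{-\beta_1}\rho(\widehat\varphi_1(t)/\varphi_1(t))$. Hence
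\[
\E\int(\widehat f_1-f_1)^2\lesssim\int\jp t^{-2\beta_1}\min\{1,\jp t^{2\kappa+1}/n\}\dd t\lesssim n^{-(2\beta_1-1)/(2\kappa+1)}.\qedhere
\]
\end{proof}

\section{Lower Bounds}
\label{app:lower}

In this appendix, constants depend only on $m,s,\alpha,(\beta_j)$. We verify the assumptions with such constants and take $L_0$ larger than all of them.

\subsection{Cancellation of the twist}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
Write $u_j=n_jT+r_j$ with $n_j\in\mathbb Z$ and $|r_j|=\delta(u_j)$, for $0\le j\le m$. Let $a$ and $b$ index the largest and second largest $|r_j|$. Since $u_a=-\sum_{j\ne a}u_j$, the first two properties in \eqref{eq:stair} give
\[
\Delta=\sum_{j\ne a}\theta(r_j)-\theta\Bigl(\sum_{j\ne a}r_j\Bigr).
\]
Suppose $|r_b|<T/(4m)$. Then every argument on the right lies in $(-T/4,T/4)$. This remains true in a neighborhood of $u$, with the integers $n_j$ held fixed. Hence $e^{i\Delta}-1$ and all its derivatives vanish at $u$.

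Otherwise the indicator for the pair $\{a,b\}$ equals one. Since $\theta$ is $(C/T)$-Lipschitz and $\theta(0)=0$,
\[
|e^{i\Delta}-1|\le\Bigl|\theta(r_b)-\theta\Bigl(\sum_{j\ne a}r_j\Bigr)\Bigr|+\sum_{j\notin\{a,b\}}|\theta(r_j)|\le\frac CT\sum_{j\notin\{a,b\}}\delta(u_j).
\]
This proves the case $k=0$. For $k\ne0$, every derivative of $\Delta$ of positive order is $O(1/T)$, so $|\partial^ke^{i\Delta}|\le C_k/T$.
\end{proof}

\subsection{Base laws and a divergence bound}

We use three kinds of even probability densities, all with nonnegative Fourier transforms.
\begin{itemize}
\item Let $\nu\propto(\F^{-1}\chi)^2$, where $\chi\not\equiv0$ is smooth, even, nonnegative and supported in $[-1/2,1/2]$. Then $\nu$ is a Schwartz function, $\nu\ge c$ on $[0,1]$, and $\F\nu$ is smooth and supported in $[-1,1]$.
\item For $\gamma>1$, let $G_\gamma$ be the density of the difference of two independent $\mathrm{Gamma}(\gamma/2,1)$ variables. It is bounded, and $\F G_\gamma(t)=\jp t^{-\gamma}$.
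\item For an integer $k\ge2$, let $\tau_k(x)\propto\jp x^{-2k}$. Then $\F\tau_k(t)$ is $e^{-|t|}$ times a polynomial in $|t|$ with positive coefficients, and it has $2k-2$ continuous derivatives.
\end{itemize}
The base densities of the noise and of $X$ are
\begin{equation}\label{eq:base}
f_j=\tfrac12(\tau_2+G_{\beta_j}),\qquad
f_0=\begin{cases}\nu,&\alpha=\infty,\\ \frac13(\nu+\tau_{m+1}+G_\alpha),&\alpha<\infty.\end{cases}
\end{equation}
The $f_j$ satisfy Assumption~\ref{ass:noise}. The density $f_0$ is bounded, satisfies $f_0\ge\nu/3$, and meets the conditions on $f$ in Assumptions~\ref{ass:signal} and~\ref{ass:design}. Moreover,
\begin{equation}\label{eq:envelope}
|\varphi_j^{(k)}(t)|\lesssim E_j(t)\coloneqq\jp t^{-\beta_j},\qquad0\le k\le2,\quad1\le j\le m.
\end{equation}
For $\alpha<\infty$, likewise $|(\F f_0)^{(k)}(t)|\lesssim\jp t^{-\alpha}$ for $k\le2m$. On $|t|\ge1$, both bounds hold for derivatives of every fixed order.

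Given a density $f$ and a function $q$ with $|q|\le f$, we take $Y\in\{-1,1\}$ and give $(X,Y)$ the joint density $(f(x)+yq(x))/2$. Then $g=q/f$. Let $p(w,y)$ be the density of one observation, with $w\in\R^m$. Its Fourier transform in $w$ is
\[
\Psi_y(u)=\tfrac12\F(f+yq)(-u_0)\prod_{j=1}^m\varphi_j(u_j).
\]

\begin{lemma}[Divergence bound]\label{lem:chi}
Let $P$ have noise densities \eqref{eq:base} and satisfy $f-|q|\ge\nu/6$. For any other law $\widetilde P$ of the above form, with transforms $\widetilde\Psi_y$,
\[
\chi^2(\widetilde P,P)\lesssim\sum_{y=\pm1}\ \sum_{k\in\{0,1,2\}^m}\int_{\R^m}\bigl|\partial^k(\widetilde\Psi_y-\Psi_y)\bigr|^2.
\]
\end{lemma}

\begin{proof}
Restrict the integral over the latent covariate to $[0,1]$ and use $f_j\ge\tau_2/2$. This gives $p(w,y)\ge c\prod_j\jp{w_j}^{-4}$. Hence $1/p(w,y)\lesssim\sum_{k\in\{0,1,2\}^m}|w^k|^2$. Apply Plancherel's identity to each $w^k(\widetilde p-p)$.
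\end{proof}

We will often integrate over any $m$ of the $m+1$ variables $u_0,\dots,u_m$. Each such change of variables has Jacobian of modulus one.

We also use two standard reductions \citep[Chapter~2]{tsybakov2009}. If $\chi^2(\widetilde P,P)\le1/(2n)$, then Pinsker's inequality bounds the total variation between the $n$-fold products by $1/2$. In that case, Le Cam's lemma shows that every estimator has squared risk at least $d^2/16$ under one of the two laws, where $d$ is the distance between their targets. If the same divergence bound holds for all neighbors in a family indexed by $\{-1,1\}^J$, Assouad's lemma shows that every estimator of the index has worst-case expected Hamming error at least $J/4$.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The upper bounds are Corollary~\ref{cor:upper}. Steps~1--4 prove the lower bounds that involve $\kappa$, and Step~5 proves the known-noise term.

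\step{Step 1: the first hypothesis.}
Let $T\ge8m$ exceed a sufficiently large constant. Put
\[
q(x)=\tfrac16T^{-s}\cos(Tx)\,\nu(x),\qquad
f=\begin{cases}f_0+q,&\alpha=\infty,\\ f_0,&\alpha<\infty.\end{cases}
\]
Let $P$ be the law given by $(f,q)$ and the noise densities \eqref{eq:base}. The transform $\F q$ is supported within distance one of $\pm T$, and $\int|\F q|^2\lesssim T^{-2s}$. Thus $\int q=0$, and $q$ satisfies the tail condition of Assumption~\ref{ass:signal}. Since $|q|\le\nu/6$, we have $f-|q|\ge\nu/6$. Hence $P$ satisfies Assumptions~\ref{ass:noise}--\ref{ass:design} and the hypotheses of Lemma~\ref{lem:chi}.

\step{Step 2: the twisted hypothesis is admissible.}
Define
\[
\F\widetilde f_j=e^{i\theta}\varphi_j,\qquad\F\widetilde f=e^{-i\theta}\F f,\qquad\F\widetilde q=e^{-i\theta}\F q.
\]
These functions are real because $\theta$ is odd. The function $(e^{i\theta}-1)\varphi_j$ is smooth and supported in $|t|\ge T/4$. It and each of its derivatives of fixed order have $L^1$ norm $O(T^{1-\beta_j})$. Integration by parts gives
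\[
|\widetilde f_j(x)-f_j(x)|\lesssim T^{1-\beta_j}\jp x^{-4}.
\]
Since $\beta_j>1$ and $f_j\ge\tau_2/2$, the function $\widetilde f_j$ is nonnegative and integrable for large $T$. Its transform equals $\varphi_j$ near zero, so it is a probability density with the same mean and variance as $f_j$. Its transform also has the same modulus as $\varphi_j$. Assumption~\ref{ass:noise} therefore holds.

Since $e^{-i\theta}=-1$ within distance $T/4$ of $\pm T$, we have $\widetilde q=-q$. If $\alpha=\infty$, then $\widetilde f=\nu-q$. If $\alpha<\infty$, the argument just given yields $|\widetilde f(x)-f(x)|\lesssim T^{1-\alpha}\jp x^{-2m-2}$. For large $T$ this is at most $\tau_{m+1}(x)/3$. In both cases $\widetilde f\ge\nu/3\ge|\widetilde q|$. The moduli of the transforms are unchanged, as are their values near zero. Hence Assumptions~\ref{ass:signal} and~\ref{ass:design} hold. Call the resulting law $\widetilde P$.

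\step{Step 3: divergence.}
By construction, $\widetilde\Psi_y-\Psi_y=(e^{i\Delta}-1)\Psi_y$. Let $I=[-1,1]+\{-T,0,T\}$. The derivatives of $\F(f+yq)$ of order at most $2m$ are bounded by a constant times
\[
E_0(t)\coloneqq\mathbf 1_I(t)+\jp t^{-\alpha},
\]
where the second term is omitted if $\alpha=\infty$. For $0\le j\le m$, define
\[
H_j=E_j^2\,\mathbf 1\{\delta\ge T/(4m)\},\qquad M_j=\int E_j^2\,(1+\delta)^2.
\]
Combine Lemma~\ref{lem:chi}, Leibniz's rule, \eqref{eq:envelope} and Lemma~\ref{lem:cancel}. For the term indexed by $a<b$, bound $H_a$ by its supremum and integrate over $(u_j)_{j\ne a}$. This gives
\begin{equation}\label{eq:pairs}
\chi^2(\widetilde P,P)\lesssim\frac1{T^2}\sum_{0\le a<b\le m}\norm{H_a}_\infty\norm{H_b}_1\prod_{j\notin\{a,b\}}M_j.
\end{equation}
Put $\beta_0=\alpha$. We have $\delta(t)\le|t|$ everywhere and $\delta\le1<T/(4m)$ on $I$. Therefore
\[
\norm{H_j}_\infty\lesssim T^{-2\beta_j},\qquad\norm{H_j}_1\lesssim T^{1-2\beta_j},
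\]
and $H_0=0$ if $\alpha=\infty$.

If $\min\{\alpha,\beta_1\}>3/2$, the same two facts about $\delta$ give $M_j\le C$ for every $j$. If $m=2$ and $\alpha=\infty$, only the pair $(1,2)$ has a nonzero integrand, and its term involves only $M_0\le C$. Finally, the smallest value of $\beta_a+\beta_b$ over $0\le a<b\le m$ is $\kappa$. In either case, \eqref{eq:pairs} yields
\[
\chi^2(\widetilde P,P)\lesssim T^{-2\kappa-1}.
\]
Choose $T=C_1n^{1/(2\kappa+1)}$, with $C_1$ large enough that Steps~1 and~2 apply and $\chi^2(\widetilde P,P)\le1/(2n)$.

\step{Step 4: separation.}
On $[0,1]$,
\[
|g-\widetilde g|=|q|\bigl(1/f+1/\widetilde f\bigr)\ge|q|/f\ge cT^{-s}|\cos(Tx)|,
\]
so $\int_0^1(g-\widetilde g)^2\gtrsim T^{-2s}$. Since $e^{i\theta}=-1$ on $[3T/4,5T/4]$, Plancherel's identity gives $\int(f_1-\widetilde f_1)^2\gtrsim T^{1-2\beta_1}$.

For the latent density there are two cases. If $\alpha=\infty$, then $\int(f-\widetilde f)^2=4\int q^2\gtrsim T^{-2s}$. If $\alpha=s+1/2$, the interval $[3T/4,5T/4]$ gives $\int(f-\widetilde f)^2\gtrsim T^{1-2\alpha}=T^{-2s}$.

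Le Cam's lemma now gives $\cR_n(g)\gtrsim n^{-2s/(2\kappa+1)}$ and $\cR_n(f_1)\gtrsim n^{-(2\beta_1-1)/(2\kappa+1)}$. In the two cases above, it also gives $\cR_n(f)\gtrsim n^{-2s/(2\kappa+1)}$.

\step{Step 5: the known-noise term.}
This step adapts the classical argument \citep{fan1991,fan1993} to replicates. Keep the noise densities \eqref{eq:base} fixed. For $\sigma\in\{-1,1\}^J$ and a small constant $c_0\le1/6$, define
\[
h_\sigma(x)=c_0J^{-s-1/2}\,\nu(x)\sum_{k=1}^J\sigma_k\cos(t_kx),\qquad t_k=2\pi(J+k).
\]
Since $s>1/2$, we have $|h_\sigma|\le\nu/6$. The summands have disjoint Fourier supports, contained in $2\pi J\le|t|\le4\pi J+1$. Thus $\int h_\sigma=0$, $|\F h_\sigma|\le c_0J^{-s-1/2}$, and $\int|\F h_\sigma|^2\lesssim J^{-2s}$.

For regression, take $(f,q)=(f_0,h_\sigma)$. For density estimation, take $(f,q)=(f_0+h_\sigma,0)$. In the latter case, if $\alpha=s+1/2$, a small enough $c_0$ gives $|\F h_\sigma|\le\F f_0/2$, which preserves Assumption~\ref{ass:design}. All these laws are therefore admissible and satisfy $f-|q|\ge\nu/6$.

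Suppose $\sigma$ and $\sigma'$ differ only in coordinate $k$. By Lemma~\ref{lem:chi} and \eqref{eq:envelope},
\[
\chi^2(P_{\sigma'},P_\sigma)\lesssim J^{-2s-1}\int\mathbf 1\bigl\{\bigl||u_0|-t_k\bigr|\le1\bigr\}\prod_{j=1}^mE_j(u_j)^2\dd u.
\]
On the domain of integration, $|u_a|\ge J/m$ for some $a\ge1$. Bound that factor by $CJ^{-2\beta_1}$ and integrate over the remaining variables, including $u_0$. This gives $\chi^2(P_{\sigma'},P_\sigma)\lesssim J^{-2s-2\beta_1-1}$. It is at most $1/(2n)$ for $J=\lceil C_2n^{1/(2s+2\beta_1+1)}\rceil$ with $C_2$ large.

The cosines are orthogonal on $[0,1]$, where both $\nu$ and $\nu/f_0$ are bounded below. For either target, the squared distance between any two indices is therefore at least $cJ^{-2s-1}$ times their Hamming distance. Rounding an estimator to the nearest target at most doubles its error. Assouad's lemma then gives a risk of at least $cJ^{-2s}\asymp n^{-2s/(2s+2\beta_1+1)}$.

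Combining Steps~4 and~5 proves the lower bounds. When the $\beta_j$ are equal, the errors are identically distributed under every law constructed above, which proves the last statement.
\end{proof}

\end{document}
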